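\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\WW}{\mathsf{W}_2}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator*{\argmax}{arg\,max}

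\title{Diffusion alignment with convex rewards:\\ a short proof via random tangent planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aligning a diffusion model with base law $P$ to a reward $r$ under KL regularization means sampling from the law proportional to $e^{r}P$. Moitra, Risteski and Rohatgi \cite{MRR26b} proved that if $r(x)=f(Ax)$ with $f$ convex and Lipschitz in $k$ variables, this can be done from a score oracle in time exponential only in $k$. We give a shorter proof of their theorem by plain importance resampling. Each candidate is drawn from the linear tilt of $P$ given by the tangent plane of $f$ at a random point, and one application of the subgradient inequality bounds the second moment of its weight. The proof needs no net, no envelope, no rejection step and no accurate estimate of a normalizing constant. It also removes the failure probability from the statement.
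\end{abstract}

\section{Introduction}

A pre-trained diffusion model is often asked to produce samples that score well under a reward it was not trained on. If $P$ is the law of the model and $r$ is the reward, a standard way to balance the two is to sample from
\[
  \argmax_{Q}\ \EE_{X\sim Q}[r(X)]-\mathrm{KL}(Q\,\|\,P),
\]
which is the tilted law $Q(\dd x)\propto e^{r(x)}P(\dd x)$. This task is easy when $r$ is linear and hard for general quadratic $r$ \cite{MRR26a}. The main theorem of Moitra, Risteski and Rohatgi \cite[Theorem 3.1]{MRR26b} shows that it is tractable for rewards that are \emph{convex and low-dimensional}:
\[
  r(x)=f(Ax),\qquad A\in\RR^{k\times d},\qquad f\text{ convex and Lipschitz}.
\]

Their proof takes the tangent planes of $f$ at the points of a net and combines them into a log-sum-exp envelope. The tilt by the envelope is a mixture of linear tilts. They estimate the normalizing constant of every component to high accuracy, sample from the mixture, and correct the result by rejection sampling. Separate stability lemmas then carry the errors through the mixture weights, the mixture and the rejection step.

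Our contribution is a proof of the same theorem that avoids this construction. We generate independent weighted candidates and return one with probability proportional to its weight. Two choices make this work.

\begin{itemize}[leftmargin=*]
\item \textbf{A random tangent plane in place of the envelope:} Each candidate comes from the linear tilt given by the tangent plane at a single random point $U\in\RR^k$. Its weight contains a factor that decays exponentially in the distance from $U$ to the image of the candidate under $A$. This factor absorbs the gap between $f$ and the tangent plane, and it integrates to a constant over $U$, so it introduces no bias.

\item \textbf{Unbiased weights in place of accurate normalizers:} Resampling only depends on the first two moments of the weights. The normalizing constant of a linear tilt can therefore be replaced by a crude unbiased estimate, whose first two moments are telescoping products.
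\end{itemize}

The only approximate ingredient is then the sampler for linear tilts. The logarithm of a weight is a Lipschitz function of the samples, so a single coupling accounts for all of the error. Of the two subroutines that \cite{MRR26b} imports, the linear-tilt sampler and the normalizer estimator, we need only the first.

\subsection{Related work}

Provable steering of diffusion models has been studied mostly for posterior sampling, which is intractable in the worst case \cite{GJP+24} and tractable under further conditions \cite{BH24}. For linear rewards, \cite{MRR26a} observed that the scores of the tilted law are shifts of the scores of $P$; see also \cite{HSJ+25,MB26}. The same paper handles low-rank positive semidefinite quadratics by adding an auxiliary variable through the Hubbard--Stratonovich transform, following \cite{KLR22}. Our point $U$ is an auxiliary variable in the same spirit.

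The closest work is \cite{MRR26b}, which contains the only earlier proof of the theorem that we know. The statement is theirs, and so is the idea that the tangent planes of $f$ supply the right linear tilts. Their results on Wasserstein alignment are separate, and we do not treat them.

The Monte Carlo tools we use are classical. Mixtures of exponential tilts have long served as proposals in rare-event simulation \cite{SB90}. Importance resampling is due to Rubin \cite{Rub87}. Its error is known to be controlled by the second moment of the weights \cite{APSS17}, and \cite[Appendix F]{ZWCL26} gives a recent total variation bound for diffusion guidance. Unbiased estimates are used in place of exact weights in \cite{FPR08}. Our estimate is the product estimator from annealed importance sampling and approximate counting \cite{Nea01,SVV09}, and the computation of its moments is standard in that literature. What we add is the proposal and weight \eqref{eq:h}, which reduce the theorem to these tools. We prove the facts about them that we need.

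\section{Preliminaries}

\subsection{General preliminaries}

\paragraph{Basic notation.}
We write $\norm{\cdot}$ for the Euclidean norm and $\B_d(R)$ for the closed ball of radius $R$ about the origin of $\RR^d$. Total variation distance is $\TV(\mu,\nu)=\sup_S(\mu(S)-\nu(S))$, and $\WW$ is the Wasserstein-$2$ distance. If $\mu$ and $\nu$ are supported on $\B_d(C)$, a maximal coupling shows that
\begin{equation}\label{eq:tv}
  \WW(\mu,\nu)\le 2C\sqrt{\TV(\mu,\nu)}.
\end{equation}

\paragraph{Diffusion oracle access.}
The access model is that of \cite{MRR26b}. Real arithmetic and draws from standard distributions have unit cost, and oracles are measurable maps. For $\sigma\in(0,1)$, let $p_\sigma$ be the density of $\sqrt{1-\sigma^2}\,X+\sigma G$, where $X\sim P$ and $G\sim\mathcal N(0,I_d)$ are independent.

\begin{assumption}[Bounded support]\label{ass:support}
The law $P$ is supported on $\B_d(C)$ for a known $C\ge1$.
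\end{assumption}

\begin{assumption}[Score oracle]\label{ass:score}
The algorithm may evaluate $s_\sigma(x):=\nabla\log p_\sigma(x)$ at any $\sigma\in(0,1)$ and $x\in\RR^d$.
\end{assumption}

\subsection{Linear tilts and convex rewards}

\begin{definition}[Linear tilt]
For $v\in\RR^d$, set $Z(v):=\int e^{\ip vx}P(\dd x)$ and $P_v(\dd x):=e^{\ip vx}P(\dd x)/Z(v)$.
\end{definition}

Completing a square shows that the score of $P_v$ at noise level $\sigma$ is $v/a+s_\sigma(x+\sigma^2v/a)$, where $a=\sqrt{1-\sigma^2}$. Running the diffusion sampler of \cite{CCL+23} with these scores gives the following primitive, on which \cite{MRR26b} also builds.

\begin{theorem}[{Linear-tilt sampler, \cite[Theorem 3.2]{MRR26a}}]\label{thm:linear}
Under Assumptions~\ref{ass:support} and~\ref{ass:score}, there is an algorithm $\textsc{LinTiltSampler}(v,\rho)$ that, given $v\in\RR^d$ and $\rho>0$, runs in time $\poly(d,C,\rho^{-1})$ and returns a point of $\B_d(C)$ whose law is within $\rho$ of $P_v$ in $\WW$.
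\end{theorem}

\begin{definition}[First-order oracle]
Let $f$ be convex on a neighborhood of $\B_k(R)$. On input $u\in\B_k(R)$, a first-order oracle returns $f(u)$ and a subgradient $g(u)\in\partial f(u)$.
\end{definition}

If $f$ is $L$-Lipschitz on that neighborhood, then $\norm{g(u)}\le L$, because for $g=g(u)$ and small $t>0$ we have $t\norm g^2\le f(u+tg)-f(u)\le Lt\norm g$.

\section{Low-dimensional convex KL alignment via random tangent planes}\label{sec:main}

In this section we describe the sampler and state the three lemmas behind its analysis. The target is
\[
  Q_f(\dd x):=\frac{e^{f(Ax)}}{Z_f}\,P(\dd x),\qquad Z_f:=\int e^{f(Ax)}P(\dd x).
\]

\begin{theorem}[Low-dimensional convex KL alignment]\label{thm:main}
Suppose Assumptions~\ref{ass:support} and~\ref{ass:score} hold. Let $A\in\RR^{k\times d}$ and $R:=\norm A_{\op}C$, let $f$ be convex and $L$-Lipschitz on an open convex neighborhood of $\B_k(R)$, and put $M:=(1+4LR)^k$. For every $\epsilon\in(0,1)$, there is a randomized algorithm that uses the score oracle for $P$ and a first-order oracle for $f$, runs in time
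\[
  \poly\bigl(d,\,k,\,C,\,L,\,\norm A_{\op},\,\epsilon^{-1},\,M\bigr),
\]
and returns a sample whose law $\wh Q$ satisfies $\WW(\wh Q,Q_f)\le\epsilon$.
\end{theorem}

Theorem 3.1 of \cite{MRR26b} has the same hypotheses, and allows the guarantee to fail with probability $\delta$ over its normalizer estimates. Our algorithm has no such preprocessing, so Theorem~\ref{thm:main} gives that statement for every $\delta$.

\paragraph{Normalization.}
If $A=0$, then $Q_f=P_0$ and Theorem~\ref{thm:linear} applies. Otherwise, replace $A$, $f$ and $L$ by $A/R$, $f(R\,\cdot)$ and $LR$, which changes neither $Q_f$ nor $M$. From now on we thus have $R=1$. In particular $\norm A_{\op}\le1$, and $\norm{Ax}\le1$ for $x\in\B_d(C)$.

\paragraph{The sampler.}
For $u\in\RR^k$, let $\bar u$ be the projection of $u$ onto $\B_k(1)$. The tangent plane of $f$ at $\bar u$ gives the tilt vector $v(u):=A^\top g(\bar u)$, which satisfies $\norm{v(u)}\le L$ and $|\ip{v(u)}x|\le L$ for $x\in\B_d(C)$. Set $\beta:=1+2L$ and $n:=\lfloor L\rfloor+1$, and define
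\begin{equation}\label{eq:h}
  h(u,x):=\exp\Bigl(f(Ax)-\ip{v(u)}x+\norm u-\beta\norm{u-Ax}\Bigr).
\end{equation}
An \emph{exact particle} is generated as follows. Draw $U\in\RR^k$ with density proportional to $e^{-\norm u}$. Given $U$, draw $X_j\sim P_{jv(U)/n}$ independently for $j=0,\dots,n$. The candidate is $X_n$, and its weight is
\begin{equation}\label{eq:W}
  W:=T\cdot h(U,X_n),\qquad\text{where}\qquad T:=\exp\Bigl(\frac1n\sum_{j=0}^{n-1}\ip{v(U)}{X_j}\Bigr).
\end{equation}
Algorithm~\ref{alg:main} generates $N$ particles, with approximate draws in place of exact ones, and selects one of them. We state the lemmas here and give all proofs in Appendix~\ref{app:proofs}.

\begin{algorithm}[t]
\caption{\textsc{RandomTangentSampler}: convex KL tilt, normalized so that $R=1$}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} score oracle for $P$, matrix $A$, first-order oracle for $f$, parameters $L,C,\epsilon$.
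\State Set $N\gets\lceil16e^3C^2\beta^k/\epsilon^2\rceil$, \ $K\gets1+5L$, \ and $\rho\gets\epsilon^2/\bigl(40C^2KN(n+1)\bigr)$.
\For{$i=1,\dots,N$}
  \State Draw $U_i\in\RR^k$ with density proportional to $e^{-\norm u}$.
  \State Draw $\wh X_{i,j}\gets\textsc{LinTiltSampler}(jv(U_i)/n,\rho)$ for $j=0,\dots,n$.
  \State Compute the weight $\wh W_i$ of $(U_i,\wh X_{i,0},\dots,\wh X_{i,n})$ by \eqref{eq:W}.
\EndFor
\State Draw $\wh I\in\{1,\dots,N\}$ with probabilities proportional to $\wh W_1,\dots,\wh W_N$.
\State \Return $\wh X_{\wh I,n}$.
\end{algorithmic}
\end{algorithm}

The first lemma is where convexity enters.

\begin{lemma}[Tangent planes bound the weights]\label{lem:tangent}
For all $u\in\RR^k$ and $x\in\B_d(C)$, we have $Z(v(u))\,h(u,x)\le eZ_f$.
\end{lemma}

The factor $T$ is an unbiased estimate of $Z(v(U))$, and this leads to the two moments that we need.

\begin{lemma}[Moments of a particle]\label{lem:moments}
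An exact particle satisfies, for every measurable $S\subseteq\RR^d$,
\[
  \EE\bigl[W\one\{X_n\in S\}\bigr]=Q_f(S)\,\EE[W]
  \qquad\text{and}\qquad
  \EE[W^2]\le e^3\beta^k\,\EE[W]^2.
\]
\end{lemma}

Last, we use a standard bound for importance resampling.

\begin{lemma}[Resampling]\label{lem:resample}
Let $(Y_i,W_i)_{i\le N}$ be i.i.d.\ with $W_i>0$ and $\EE[W_1^2]<\infty$. Let $Q$ be the law with $\EE[W_1\one\{Y_1\in S\}]=Q(S)\,\EE[W_1]$ for all measurable $S$. If $I$ is drawn with probabilities proportional to $W_1,\dots,W_N$, then
\[
  \TV\bigl(Q,\Law(Y_I)\bigr)\le\frac{\EE[W_1^2]}{N\,\EE[W_1]^2}.
\]
\end{lemma}

\paragraph{Proof overview for Theorem~\ref{thm:main}.}
With exact particles, Lemmas~\ref{lem:moments} and~\ref{lem:resample} put the output within $e^3\beta^k/N$ of $Q_f$ in total variation. Moving every sample by at most $\Delta$ changes every log-weight by at most $K\Delta$. Hence the actual run can be coupled with the exact one so that, with high probability, both select the same index and return nearby points.

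\begin{remark}[Where the weight comes from]
Lift the target to a pair $(U,X)$ by drawing $X\sim Q_f$ and adding to $AX$ noise with density proportional to $e^{-\beta\norm{\cdot}}$. Up to a constant, $Z(v(u))h(u,x)$ is the density of this pair with respect to the law of $(U,X_n)$. Of the rate $\beta=1+2L$, the part $2L$ pays for the gap between $f$ and its tangent plane, and the part $1$ pays for the tail of the proposal for $U$.
\end{remark}

\section{Conclusion}

Alignment to a convex low-dimensional reward needs only samples from linear tilts and one round of resampling. In the original scaling, Algorithm~\ref{alg:main} makes $O\bigl(C^2(1+LR)(1+2LR)^k/\epsilon^2\bigr)$ calls to the linear-tilt sampler. The algorithm of \cite{MRR26b} keeps one advantage: its preprocessing can be reused, after which the number of calls per sample is only logarithmic in $1/\epsilon$. Both proofs assume exact scores, and it would be interesting to know which score errors can be tolerated.

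\appendix

\section{Omitted proofs for Section~\ref{sec:main}}\label{app:proofs}

We first prove the three lemmas and then deduce the theorem.

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Write $g=g(\bar u)$ and $v=v(u)$. The subgradient inequality at $\bar u$ gives, for every $y\in\B_d(C)$,
\[
  f(Ay)\ \ge\ f(\bar u)+\ip g{Ax-\bar u}+\ip v{y-x}
  \ \ge\ f(Ax)-2L\norm{u-Ax}+\ip v{y-x}.
\]
The second step uses that $f$ is $L$-Lipschitz, that $\norm g\le L$, and that $\norm{\bar u-Ax}\le\norm{u-Ax}$ because $Ax\in\B_k(1)$. Exponentiate and integrate over $y\sim P$ to get
\[
  Z_f\ \ge\ Z(v)\,e^{f(Ax)-\ip vx-2L\norm{u-Ax}}
  \ =\ Z(v)\,h(u,x)\,e^{\norm{u-Ax}-\norm u}
  \ \ge\ Z(v)\,h(u,x)\,e^{-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Condition on $U$, and write $v=v(U)$ and $z_j=Z(jv/n)$. Then $z_0=1$, and consecutive $z_j$ differ by a factor of at most $e$, since $|\ip vx|\le L\le n$ on $\B_d(C)$. By the definition of a linear tilt, $\EE[e^{t\ip v{X_j}/n}\mid U]=z_{j+t}/z_j$ for $t=1,2$. Independence of the $X_j$ therefore gives
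\[
  \EE[T\mid U]=\prod_{j=0}^{n-1}\frac{z_{j+1}}{z_j}=Z(v),
  \qquad
  \EE[T^2\mid U]=\prod_{j=0}^{n-1}\frac{z_{j+2}}{z_j}=\frac{z_nz_{n+1}}{z_0z_1}\le e^2Z(v)^2.
\]
Let $V:=Z(v(U))\,h(U,X_n)$, and let $ce^{-\norm u}$ be the density of $U$. Since $T$ and $X_n$ are independent given $U$,
\begin{align*}
  \EE\bigl[W\one\{X_n\in S\}\bigr]=\EE\bigl[V\one\{X_n\in S\}\bigr]
  &=\int_{\RR^k}\int_S ce^{-\norm u}\,e^{\ip{v(u)}x}\,h(u,x)\,P(\dd x)\,\dd u\\
  &=\int_S e^{f(Ax)}\Bigl(\int_{\RR^k}ce^{-\beta\norm{u-Ax}}\,\dd u\Bigr)P(\dd x)
  =\beta^{-k}Z_f\,Q_f(S).
\end{align*}
Taking $S=\RR^d$ shows that $\EE[W]=\EE[V]=\beta^{-k}Z_f$, and the first claim follows. For the second, Lemma~\ref{lem:tangent} says that $V\le eZ_f$, so
\[
  \EE[W^2]\le e^2\,\EE[V^2]\le e^3Z_f\,\EE[V]=e^3\beta^k\,\EE[W]^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
Scale the weights so that $\EE[W_1]=1$. By symmetry, and then Jensen's inequality applied to $W_2+\dots+W_N$ with $(Y_1,W_1)$ fixed,
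\[
  \Pr[Y_I\in S]
  =\EE\Bigl[\frac{NW_1\one\{Y_1\in S\}}{W_1+\dots+W_N}\Bigr]
  \ge\EE\Bigl[\frac{NW_1\one\{Y_1\in S\}}{W_1+N-1}\Bigr]
  \ge Q(S)-\frac{\EE[W_1^2]}N.
\]
The last step uses $N/(w+N-1)\ge1-w/N$ for $w>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $Q'$ be the output law of Algorithm~\ref{alg:main} when it is run with exact particles. Denote the samples, weights and selected index of that run by $X_{i,j}$, $W_i$ and $I$. Lemmas~\ref{lem:moments} and~\ref{lem:resample} give $\TV(Q_f,Q')\le e^3\beta^k/N\le\epsilon^2/(16C^2)$, so $\WW(Q',Q_f)\le\epsilon/2$ by \eqref{eq:tv}. It remains to show that $\WW(\wh Q,Q')\le\epsilon/2$.

Use the same points $U_i$ in the exact run and the actual run. Given these points, couple each $\wh X_{i,j}$ with $X_{i,j}$ optimally for $\WW$, independently over $(i,j)$.\footnote{Optimal couplings can be chosen measurably in a parameter \cite[Corollary 5.22]{Vil09}.} By Theorem~\ref{thm:linear}, the quantity $\Delta:=\max_{i,j}\norm{\wh X_{i,j}-X_{i,j}}$ satisfies $\Delta\le2C$ and $\EE[\Delta]\le N(n+1)\rho$.

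From \eqref{eq:h} and \eqref{eq:W}, together with $\norm{v(U_i)}\le L$ and $\norm A_{\op}\le1$, we get
\[
  |\log\wh W_i-\log W_i|\le(3L+\beta)\Delta=K\Delta\qquad\text{for every }i.
\]
Each selection probability in the actual run is thus at least $e^{-2K\Delta}\ge1-2K\Delta$ times the corresponding one in the exact run. So, given all the particles, we can couple $\wh I$ and $I$ to differ with probability at most $2K\Delta$. The two outputs are within $\Delta$ of each other when $\wh I=I$, and within $2C$ in any case. Since $\Delta^2\le2C\Delta$ and $C,K\ge1$,
\[
  \WW(\wh Q,Q')^2\le\EE\bigl[\Delta^2+4C^2\cdot2K\Delta\bigr]
  \le10C^2K\,\EE[\Delta]\le10C^2KN(n+1)\rho=\epsilon^2/4.
\]

For the running time, note that $U_i$ is a uniformly random unit vector scaled by a sum of $k$ standard exponential variables. Each particle also takes two queries to the oracle for $f$, $n+1$ calls to \textsc{LinTiltSampler} at accuracy $\rho$, and $\poly(d,k,n)$ arithmetic operations. In the original scaling, $n\le1+LR$, $K=1+5LR$ and $\beta^k=(1+2LR)^k\le M$, where $R=\norm A_{\op}C$. Hence $N$, $n$ and $\rho^{-1}$ are polynomial in $C$, $L$, $\norm A_{\op}$, $\epsilon^{-1}$ and $M$, and Theorem~\ref{thm:linear} gives the stated bound.
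\end{proof}

\end{document}
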